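\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\eps}{\varepsilon_n}

\begin{document}

\title{Pairwise Entanglement in the Volunteer's Dilemma without a Referee:\\
A Sharp Square-Root Law for Symmetric Equilibria of Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Volunteer's Dilemma, symmetric classical play leaves a large group without a volunteer with probability close to a constant $e^{-\omega}$. The Eisert--Wilkens--Lewenstein version of the game removes this failure, but it restricts the players' operations and needs a referee whose joint measurement dictates their actions. We ask what entanglement achieves when the rules are left unchanged. Each pair of the $n$ players receives a finite-dimensional state from its own independent source. Every player may perform any measurement and then chooses her own action. For fixed benefit and cost and $n\to\infty$, we show that the least failure probability, over all such sources and all permutation-symmetric Nash equilibria, is $e^{-\omega}-(C+o(1))/\sqrt n$ with an explicit $C>0$. One weakly entangled pair of qubits per source attains this value, and fixed amounts of amplitude damping and dephasing cost only a constant factor in the gain. Pairwise shared randomness and maximally entangled pairs of any dimension gain at most $O(\ln^2 n/n)$. When the cost is exponentially close to the benefit, weak entanglement gives exponentially more welfare than any equilibrium with equal volunteering probabilities that is based on those two resources.
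\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum game theory began with the proposal that entanglement can help self-interested players escape a social dilemma~\cite{meyer,ewl}. The Volunteer's Dilemma~\cite{diekmann,weesie} is a natural test of this idea. A group benefits if at least one member pays a cost, and each member prefers that somebody else pay. In the symmetric classical equilibrium, the probability that nobody volunteers tends to a positive constant $e^{-\omega}$ as the group grows.

Koh, Kumar, and Goh~\cite{koh} quantized this game in the Eisert--Wilkens--Lewenstein (EWL) framework and found symmetric equilibria that never fail. Their protocol has been run on hardware~\cite{agreda}. Hebdon and Koh~\cite{hebdon} then asked how much entanglement these equilibria need. They showed that partial entanglement suffices, with a threshold angle $\arcsin(1/\sqrt n)$ for even $n$, and they left other resource states and noise open.

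Two long-standing objections apply to results of this type. The equilibria rely on a restricted set of unitaries~\cite{benjamin}. In addition, a referee collects the qubits, measures them jointly, and imposes the outcome, so the gain may come from the new rules and not from entanglement~\cite{vanenk}. Removing the referee seems to remove the advantage. If players measure locally and then play a normal-form game of complete information, every quantum equilibrium is reproduced by a classical mediator who advises all of them~\cite{zhang,deckelbaum}. Advantages with local measurements have therefore been sought in games with private information~\cite{brunner,pappa,wang} or with several stages~\cite{deckelbaum}.

That simulation needs one device that reaches everyone, and a group with such a device could simply draw its volunteer by lot. We study a group that has none. Its members are linked only in pairs, by independent sources, and we compare classical and quantum sources on this same network. Our results are as follows. The first three concern fixed benefit and cost, $n\to\infty$, and equilibria that are invariant under all relabelings of the players.

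\begin{enumerate}
\item Shared randomness and maximally entangled states of any finite dimension lower the failure probability by at most $O(\ln^2n/n)$ (Theorem~\ref{thm:flat}).
\item Two-qubit states with entanglement angle $\gamma\sim\sqrt{2\omega/n}$ lower it by $(C+o(1))/\sqrt n$, at an exact Nash equilibrium against all measurements. Amplitude damping and dephasing only change the constant (Theorem~\ref{thm:weak}).
\item No finite-dimensional pairwise source, pure or mixed, improves on the constant $C$ (Theorem~\ref{thm:opt}).
\item When the cost is close to the benefit, the ratio of quantum to classical welfare can be exponential in $n$, although both are then small. Here the classical equilibrium need only give all players the same volunteering probability (Theorem~\ref{thm:costly}).
\end{enumerate}

For benefit $2$ and cost $1$, the values used in Refs.~\cite{koh,hebdon}, the constants are $e^{-\omega}\approx0.2847$ and $C\approx0.187$. In this model, then, the question of how much entanglement the players should have has a sharp asymptotic answer. Maximally entangled pairs miss the leading gain altogether.

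The closest earlier work lies in network nonlocality. Independent sources can produce nonclassical correlations without measurement inputs~\cite{fritz,renou}. This has been shown on complete networks, using larger output alphabets~\cite{renoubeigi}, and recently on the triangle with binary outputs~\cite{don}. Those results concern distributions and do not involve incentives. Bugu~\cite{bugu} separates entangled from anonymous common-cause strategies by their collision statistics, without a payoff advantage. In Bell tests, partially entangled states are known to outperform maximally entangled ones in some tasks~\cite{hardy,eberhard,junge,vidick}. Our trial measurements borrow the destructive interference behind Hardy's paradox~\cite{hardy} and behind the antibunching of displaced squeezed light~\cite{stoler}. We know of no earlier proof that network nonlocality improves the equilibrium welfare of a standard social dilemma.

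Section~\ref{sec:game} defines the game, and Sec.~\ref{sec:tools} collects estimates for arbitrary pairwise sources. Sections~\ref{sec:flat}--\ref{sec:costly} prove the four theorems in turn, and Sec.~\ref{sec:concl} concludes. The longer lemmas are proved in the appendices.

\section{Game-Theoretic Formulation}\label{sec:game}

\subsection{The Classical Game}

We use the cost-sharing game of Weesie and Franzen~\cite{weesie}, with benefit $b$ and cost $c$, where $b>c>0$. Player $i$ volunteers ($x_i=1$) or abstains ($x_i=0$). Let $K=\sum_ix_i$ and $K_{-i}=K-x_i$. Her payoff is $b-cx_i/K$ if $K>0$, and $0$ otherwise. If $k$ others volunteer, her gain from volunteering is
\begin{equation}
g(k)=b\,\II[k=0]-\frac{c}{k+1}.
\end{equation}
We call $F=\Pr[K=0]$ the \emph{failure probability}. The welfare, or sum of expected payoffs, is $(nb-c)(1-F)$. In the symmetric mixed equilibrium, $F=e^{-\omega}+O(1/n)$~\cite{weesie}, where $\omega$ is the positive root of
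\begin{equation}\label{eq:omega}
c(e^\omega-1)=b\omega .
\end{equation}
By convexity, $ce^\omega>b$. The constant in our theorems is
\begin{equation}\label{eq:C}
C=e^{-\omega}\sqrt{\frac\omega2}\;\frac{b\omega}{2(ce^\omega-b)} .
\end{equation}

\subsection{The Quantum Game}

For each pair $\{i,j\}$, a \emph{source} prepares a finite-dimensional bipartite state $\Omega_{ij}$ and gives one share to each of the two players. The joint state is $\bigotimes_{i<j}\Omega_{ij}$, so every player holds $m=n-1$ shares. There is no communication. A strategy of player $i$ is any effect $0\le E_i\le I$ on her shares: she measures $\{E_i,I-E_i\}$ and volunteers on the first outcome. This covers all local operations, ancillas, and private randomization. The payoffs are those of the classical game.

Our main example is
\begin{equation}
\ket{\psi_\gamma}=\cos(\gamma/2)\ket{00}-\sin(\gamma/2)\ket{11},
\end{equation}
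which is the two-qubit state of Ref.~\cite{hebdon} up to local phases.

We call a source \emph{flat} if it is obtained by local channels from a state whose two marginals are maximally mixed, or is a limit of such states. Maximally entangled states of every dimension are flat. Every separable state is flat, since it is a limit of local preparations driven by a uniform shared random variable. In particular, all finite shared randomness is flat. Tensor products of flat states are flat.

\subsection{Nash Equilibria}

Relative to always abstaining, player $i$ earns $V_i=\EE[x_i\,g(K_{-i})]$. A profile is a \emph{Nash equilibrium} if no player can raise $V_i$ by using another effect. In particular, $V_i\ge0$ at an equilibrium. Since $\sum_ix_ig(K_{-i})=b\,\II[K=1]-c\,\II[K>0]$, every equilibrium satisfies
\begin{equation}\label{eq:obey}
b\Pr[K=1]\ge c\,(1-F).
\end{equation}

Following Nash~\cite{nash}, we call a profile \emph{symmetric} if it is invariant under all relabelings of the players. Explicitly, all sources emit the same swap-invariant state $\Omega$, and all players use the same \emph{symmetric effect} $E$, meaning one that commutes with permutations of the $m$ shares. Deviations need not be symmetric.

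The game has the potential~\cite{monderer} $\Phi(K)$, where $\Phi(k)=\sum_{j=0}^{k-1}g(j)$. The next lemma adapts a known fact about symmetric teams~\cite{emmons}.

\begin{lemma}\label{lem:pot}
For every swap-invariant source, $\EE\Phi(K)$ attains its maximum over symmetric profiles, and every maximizer is a Nash equilibrium.
\end{lemma}

\begin{proof}
The symmetric effects form a compact convex set, so a maximizer $E$ exists. The expected potential is affine in each player's effect, and a unilateral change alters it by the change in that player's payoff. Let $V(E')$ be the value of $V_1$ when player $1$ alone switches to $E'$. For symmetric $E'$, moving all players from $E$ toward $E'$ changes the potential at rate $n[V(E')-V(E)]$. Hence $V(E')\le V(E)$. Finally, $V$ is linear and invariant under permutations of player $1$'s shares, so an arbitrary $E'$ has the same value as its symmetrization.
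\end{proof}

\subsection{Key Definitions}

We restrict each share to the support of its marginal. For an operator $X$ on one or more shares of a player, with marginal state $\rho$, put
\begin{equation}
\av X=\tr(\rho X),\qquad \|X\|_\rho^2=\av{X^\dagger X},\qquad \|X\|_*^2=\tr(\rho^{1/2}X^\dagger\rho^{1/2}X).
\end{equation}
The symbol $\|X\|$ denotes the operator norm. For Hermitian $X$, the arithmetic--geometric mean inequality gives $\|X\|_*\le\|X\|_\rho$.

Let $p_i=\av{E_i}$. The \emph{reduction} $M_{ij}$ is obtained by averaging $E_i$ against the marginals of all shares except the one from source $\{i,j\}$. Thus $0\le M_{ij}\le I$, $\av{M_{ij}}=p_i$, and
\begin{equation}
\Pr[x_i=x_j=1]=\tr[\Omega_{ij}\,M_{ij}\otimes M_{ji}].
\end{equation}
For fixed $i$, the operators $M_{ij}-p_i$ are orthogonal in the inner product $\av{X^\dagger Y}$, and $\av{E_i(M_{ij}-p_i)}=\|M_{ij}-p_i\|_\rho^2$. Bessel's inequality gives
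\begin{equation}\label{eq:bessel}
\sum_{j\ne i}\|M_{ij}-p_i\|_\rho^2\le\|E_i\|_\rho^2\le p_i .
\end{equation}

In a symmetric profile we write $p$ and $M$ without indices, and define
\begin{equation}
\lambda=np,\qquad \chi=m\Cov(x_1,x_2),\qquad \kappa=-n\chi,\qquad L=\lambda+\kappa/2 .
\end{equation}
The number $\kappa$ measures the total anticorrelation of the players. When player $1$ switches to a symmetric effect $E'$, we write $p'$ for her volunteering probability and $\chi'$ for the new value of $m\Cov(x_1,x_2)$. By Eq.~\eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
|\chi|\le p,\qquad |\chi'|\le\sqrt{pp'},\qquad \operatorname{Var}K\le2\lambda .
\end{equation}

Except in Sec.~\ref{sec:costly}, $b$ and $c$ are fixed, and asymptotic notation refers to an arbitrary sequence of profiles with $n\to\infty$. No constant depends on the dimensions of the sources. We abbreviate $\eps=\ln^2n/n$.

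\section{Pairwise Entanglement}\label{sec:tools}

\subsection{Distribution of the Number of Volunteers}

The following three lemmas are proved in Appendices~\ref{app:entropy}--\ref{app:expand}. The first uses an entropy argument like the one for Chang's inequality in Ref.~\cite{imr}. The second is a form of Finner's inequality~\cite{finner}, which was extended to quantum bipartite sources in Ref.~\cite{qfinner}.

\begin{lemma}\label{lem:entropy}
If $p_i>0$, there are unitaries $U_j$ on the individual shares of player $i$ such that $\av{U_j\sqrt{M_{ij}}}\ge0$ and
\[
\sum_{j\neq i}\Big\|U_j\sqrt{M_{ij}/p_i}-I\Big\|_\rho^2\le\ln(1/p_i).
\]
On a share with maximally mixed marginal, one may take $U_j=I$.
\end{lemma}

\begin{lemma}\label{lem:finner}
If $X_i$ acts on the shares of player $i$, the expectation of $\bigotimes_iX_i$ has modulus at most $\prod_i\|X_i\|_*$.
\end{lemma}

\begin{lemma}\label{lem:expand}
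Consider symmetric profiles with $p=O(1/n)$, and let player $1$ use a symmetric effect with $p'=O(1/n)$. Put
\[
G(t)=e^{-\lambda t-\kappa t^2/2}=e^{-Lt+\kappa t(1-t)/2}.
\]
Then, uniformly for complex $|t|\le1$,
\[
\EE(1-t)^{K_{-1}}=G(t)+O(\eps),\qquad
\EE\big[x_1(1-t)^{K_{-1}}\big]=(p'-t\chi')\,G(t)+O(\eps/n).
\]
\end{lemma}

Taking $E'=E$ and $t=1$ gives
\begin{equation}\label{eq:F}
F=e^{-L}+O(\eps),\qquad \Pr[K=1]=(L+\kappa/2)\,e^{-L}+O(\eps).
\end{equation}
These formulas apply to every symmetric equilibrium. Indeed, Eq.~\eqref{eq:obey} gives $\Pr[K\le1]\ge c/b$, so $\lambda=O(1)$ by Eq.~\eqref{eq:var} and Chebyshev's inequality. Substituting them into Eq.~\eqref{eq:obey} yields $c(e^L-1)-bL\le b\kappa/2+O(\eps)$. The left side is convex in $L$ and vanishes at $\omega$. Hence every symmetric equilibrium satisfies
\begin{equation}\label{eq:Lkappa}
L-\omega\le\frac{b\,\kappa}{2(ce^\omega-b)}+O(\eps).
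\end{equation}

\subsection{Payoffs near the Classical Equilibrium}

Define the linear functional $\ell[f]=bf(1)-c\int_0^1f(t)\,dt$. Then $g(k)=\ell[(1-t)^k]$ and $\ell[e^{-\omega t}]=0$. Put
\[
\beta_0=c\int_0^1(1-t)e^{-\omega t}dt,\qquad
\vartheta=\frac c{\beta_0}\int_0^1t(1-t)e^{-\omega t}dt ,
\]
so that $\ell[te^{-\omega t}]=\beta_0>0$ and $\ell[t(1-t)e^{-\omega t}]=-\vartheta\beta_0<0$. Evaluating the integrals and using Eq.~\eqref{eq:omega} gives
\begin{equation}\label{eq:theta}
1-\frac{\omega\vartheta}2=\frac{\omega(1-e^{-\omega})}{2(\omega-1+e^{-\omega})}=\frac{b\omega}{2(ce^\omega-b)}>0 .
\end{equation}

Suppose that $L\to\omega$ and $\kappa=O(n^{-1/2})$. Set $\beta=\ell[tG]$, which tends to $\beta_0$, and $u=-\ell[G]/\beta$. By Lemma~\ref{lem:expand}, every symmetric deviation with $p'=O(1/n)$ has value
\begin{equation}\label{eq:V}
V(E')=-\beta\,(up'+\chi')+o(n^{-3/2}).
\end{equation}
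Thus a player pays a price $u$ for volunteering and is rewarded for anticorrelation. Expanding $G$ around $e^{-\omega t}$ gives $\beta u=\beta_0(L-\omega+\vartheta\kappa/2)+O((L-\omega)^2+\kappa^2)$, and so
\begin{equation}\label{eq:Lu}
(1+o(1))(L-\omega)=u-\vartheta\kappa/2+o(n^{-1/2}).
\end{equation}
At an equilibrium, $V(E)\ge0$ further gives
\begin{equation}\label{eq:slack}
\kappa\ge\lambda u-o(n^{-1/2}).
\end{equation}

\subsection{Collective Modes}

Consider symmetric profiles with $p=\Theta(1/n)$. Let $\psi$ purify $\Omega$, so that $\Psi=\psi^{\otimes m}$ describes the sources of player $1$. We call her shares \emph{near} and their partners \emph{far}. An operator $X$ on either share has $\|X\psi\|=\|X\|_\rho$. The unit vector $\zeta=\sqrt{E/p}\,\Psi$ is the state given that she volunteers.

We call a sequence of one-share operators $d$ \emph{lowering} if
\begin{equation}\label{eq:lowering}
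\av d=0,\quad \|d\|=O(1),\quad r:=m\|d^\dagger\|_\rho^2=O(1),\quad m\|d\|_\rho^2=o(\sqrt p),\quad m\|d\|^2\|d\|_\rho^2=o(p).
\end{equation}
The sum $B=\sum_jd_j$ over the far shares then behaves like an annihilation operator. The next lemma, proved in Appendix~\ref{app:mode}, says that the event $x_1=1$ is too likely to herald two of its quanta.

\begin{lemma}\label{lem:mode}
Let $d$ be lowering and $y=B\zeta$. Then $\|By\|\to0$ and $\|y\|^2\le r+o(1)$. Suppose further that $r$ is bounded away from $0$ and that $\|y\|^2/r\to q$. Then every bounded sequence of vectors $\xi$ with $\|B\xi\|\to0$ satisfies
\[
|\av{\zeta,\xi}|\le\sqrt{1-q}\,\|\xi\|+o(1).
\]
In particular, $|\av{\zeta,y}|\le\sqrt{rq(1-q)}+o(1)$.
\end{lemma}

\section{Symmetric Nash Equilibria for Classical and Maximally Entangled Sources}\label{sec:flat}

\begin{theorem}\label{thm:flat}
Fix $b>c>0$. With a flat source, every symmetric Nash equilibrium has
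\[
F\ge e^{-\omega}-O(\ln^2n/n).
\]
The implied constant depends only on $b/c$.
\end{theorem}

The proof rests on a correlation inequality that needs no symmetry.

\begin{lemma}\label{lem:flat}
If all sources are flat and all $p_i>0$, then, summing over ordered pairs,
\begin{equation}\label{eq:bell}
\sum_{i\ne j}\frac{\Pr[x_i=x_j=1]}{p_ip_j}\ge nm-4\sum_i\ln(1/p_i).
\end{equation}
\end{lemma}

\begin{proof}
Local channels can be absorbed into the effects, and the inequality passes to limits. We may therefore assume that all marginals are maximally mixed. Let $\psi$ purify $\Omega_{ij}$, and let $X=\sqrt{M_{ij}/p_i}$ and $Y=\sqrt{M_{ji}/p_j}$ act on its two shares. The vectors $X\psi$ and $Y\psi$ have norm one, so the $(i,j)$ term equals
\[
\|XY\psi\|^2\ge2\av{\psi,XY\psi}-1=1-\|X\psi-Y\psi\|^2\ge1-2\|X-I\|_\rho^2-2\|Y-I\|_\rho^2 .
\]
Sum over $(i,j)$ and apply Lemma~\ref{lem:entropy} with $U_j=I$.
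\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
An equilibrium has $p>0$, since $g(0)>0$, and it has $p=O(1/n)$. Equation~\eqref{eq:bell} gives $\kappa\le4np^2\ln(1/p)=O(\ln n/n)$. Now apply Eqs.~\eqref{eq:Lkappa} and~\eqref{eq:F}.
\end{proof}

\section{Symmetric Nash Equilibria for Weakly Entangled Qubits}\label{sec:weak}

We allow each qubit of $\ket{\psi_\gamma}$ to undergo amplitude damping with transmissivity $T$, followed by dephasing that multiplies its off-diagonal entries by $v_0$. The noiseless case is $T=v_0=1$.

\begin{theorem}\label{thm:weak}
Fix $b>c>0$ and $T,v_0\in(0,1]$, and put $v=v_0^2\sqrt T$. Let every source emit $\ket{\psi_\gamma}$ with $\sin^2(\gamma/2)=\omega/(2nT)$, subject to this noise. Then there are symmetric Nash equilibria with
\[
F=e^{-\omega}-\frac{vC+o(1)}{\sqrt n}\qquad(n\to\infty).
\]
\end{theorem}

\subsection{Payoff for the Trial Strategies}

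Put $\nu=\omega/(2n)$. After the noise, the source has marginal $\operatorname{diag}(1-\nu,\nu)$ and entry $\bra{11}\Omega\ket{11}=T\nu$. Its only off-diagonal entries are $\bra{00}\Omega\ket{11}=\bra{11}\Omega\ket{00}=-(v+o(1))\sqrt\nu$. For a symmetric effect with reduction $M$, write
\[
z=\sqrt m\,\bra0M\ket1,\qquad \Delta=\bra1M\ket1-\bra0M\ket0 .
\]
Equation~\eqref{eq:bessel} gives $|z|^2\le p$. With $\varsigma=T\nu-\nu^2\in[0,\nu]$, direct evaluation gives
\begin{equation}\label{eq:chiq}
\chi'=m\varsigma\,\Delta\Delta'-2(v+o(1))\sqrt\nu\,\re(zz').
\end{equation}
The negative term is of first order in the small amplitude $\sqrt\nu$. This is the origin of the advantage.

Let $A=m^{-1/2}\sum_j\ket0\bra1_j$ act on a player's qubits, and let $\Pi$ project onto its kernel. For real $s$, define
\begin{equation}
E_s=\frac{(A^\dagger+\phi)\,\Pi\,(A+\phi)}{1+\phi^2},\qquad\phi=s\sqrt\nu .
\end{equation}
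In optical terms, the player combines her shares into one mode, displaces it by $\phi$, and volunteers if she detects a photon. Appendix~\ref{app:trial} proves the following.

\begin{lemma}\label{lem:trial}
For fixed $s$, the operator $E_s$ is a symmetric effect with
\[
p_s=(1+s^2)\nu+O(n^{-2}),\qquad z_s=s\sqrt\nu\,(1+O(1/n)),\qquad \Delta_s=O(1/n).
\]
\end{lemma}

\subsection{Failure Probability at the Potential Maximizer}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $E$ maximize the expected potential. By Lemma~\ref{lem:pot}, it is a Nash equilibrium. We determine its parameters in three steps.

\emph{Step 1: the maximizer is anticorrelated.} Comparison with the zero effect gives $\EE\Phi(K)\ge0$. Since $\Phi\le b$, $\Phi(k)\to-\infty$, and $\operatorname{Var}K\le2\lambda$, we have $\lambda=O(1)$.

Note that $\Phi(k)=\ell[(1-(1-t)^k)/t]$ and $\EE\Phi(K)=\EE\Phi(K_{-1})+O(p)$. The first error term in Lemma~\ref{lem:expand} is analytic in $t$ and vanishes at $0$, so by the Schwarz lemma it is still $O(\eps)$ after division by $t$. Thus, for every symmetric profile with bounded $\lambda$,
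\[
\EE\Phi(K)=\mathcal P(L,\kappa)+O(\eps),\qquad \mathcal P(L,\kappa)=\ell[(1-G)/t].
\]
The derivative $\partial_L\mathcal P(L,0)=\ell[e^{-Lt}]$ has the sign of $\omega-L$. The derivative $\partial_\kappa\mathcal P=\frac c2\int_0^1(1-t)G\,dt$ is positive, and equals $\beta_0/2$ at $(\omega,0)$.

If all players use the trial effect with $s=1$, then Lemma~\ref{lem:trial} and Eq.~\eqref{eq:chiq} give $\kappa=(v+o(1))\omega\sqrt\nu$ and $L=\omega+O(n^{-1/2})$. The maximizer therefore satisfies
\begin{equation}\label{eq:compare}
\mathcal P(L,\kappa)\ge\mathcal P(\omega,0)+(\beta_0/2-o(1))\,v\omega\sqrt\nu .
\end{equation}
Since $\mathcal P(L,0)\le\mathcal P(\omega,0)$, this forces $\kappa>0$ for large $n$. Also $\kappa=O(n^{-1/2})$, by Eq.~\eqref{eq:chiq} and $|z|^2\le p$. Hence $\mathcal P(L,0)\to\mathcal P(\omega,0)$, and so $L\to\omega$. Then $\mathcal P(L,\kappa)\le\mathcal P(\omega,0)+(\beta_0/2+o(1))\kappa$, and we conclude that
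\begin{equation}\label{eq:klow}
\kappa\ge(v-o(1))\,\omega\sqrt\nu,\qquad p=(2+o(1))\nu .
\end{equation}

\emph{Step 2: this bound is attained.} The numbers $z$ and $p$ depend only on $E$ and on the marginal. To bound $z$, we may therefore apply Lemma~\ref{lem:mode} to the pure source $\sqrt{1-\nu}\ket{00}-\sqrt\nu\ket{11}$. The operator $d=\ket0\bra1/\sqrt m$ is lowering, with $r=1-\nu$ and $\av{\zeta,y}=-\sqrt{\nu(1-\nu)}\,z/p$. Since $q(1-q)\le1/4$ for every subsequential limit $q$, we obtain $|z|\le(1+o(1))\sqrt\nu$. Comparing Eqs.~\eqref{eq:chiq} and~\eqref{eq:klow} now gives
\[
z=\pm(1+o(1))\sqrt\nu,\qquad m\varsigma\Delta^2=o(n^{-3/2}),\qquad \kappa=(v+o(1))\,\omega\sqrt\nu .
\]

\emph{Step 3: the price of volunteering.} Fix $s>1$, and let player $1$ deviate to $E_{\pm s}$, with the same sign as above. Because $m\varsigma=O(1)$, we have $m\varsigma|\Delta|=o(n^{-3/4})$. The first term of Eq.~\eqref{eq:chiq} is thus $o(n^{-7/4})$, and
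\[
\chi'=-(2vs+o(1))\nu^{3/2},\qquad \chi=-(2v+o(1))\nu^{3/2}.
\]
The deviation is not profitable, so Eq.~\eqref{eq:V} gives
\[
u\,(s^2-1+o(1))\,\nu\ge(2v(s-1)-o(1))\,\nu^{3/2}.
\]
Letting $n\to\infty$ and then $s\downarrow1$ shows that $u\ge(v-o(1))\sqrt\nu$. Equation~\eqref{eq:slack} gives the matching upper bound. By Eq.~\eqref{eq:Lu},
\[
L-\omega=(v+o(1))(1-\omega\vartheta/2)\sqrt\nu .
\]
Equations~\eqref{eq:F} and~\eqref{eq:theta} complete the proof.
\end{proof}

For large $n$, the actions in these equilibria violate Eq.~\eqref{eq:bell}. Their distribution therefore cannot be produced by any strategies on pairwise shared randomness or maximally entangled pairs, symmetric or not.

\section{Lower Bound on Failure for Arbitrary Sources}\label{sec:opt}

\begin{theorem}\label{thm:opt}
Fix $b>c>0$. For every finite-dimensional swap-invariant source, pure or mixed, every symmetric Nash equilibrium has
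\[
F\ge e^{-\omega}-\frac{C+o(1)}{\sqrt n}\qquad(n\to\infty).
\]
The $o(1)$ term is uniform over sources and equilibria.
\end{theorem}

The key fact is that every strategy splits into a lowering part and a positive part with small mean. It is proved in Appendix~\ref{app:decomp}.

\begin{lemma}\label{lem:decomp}
For symmetric profiles with $p=\Theta(1/n)$, one can write
\[
M-p=\alpha(d+d^\dagger)+h-\av h ,
\]
where $\alpha=(1+o(1))\sqrt p$, the operator $d$ is lowering, $h\ge0$, and $m\av h=o(p^{3/4})$. Moreover,
\begin{equation}\label{eq:overlap}
p^{-1/2}\,m\re\av{Md^\dagger}\ge r-o(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
It suffices to treat an arbitrary sequence of symmetric equilibria with $F\le e^{-\omega}$. Then $1-e^{-\omega}\le\lambda=O(1)$, so Lemma~\ref{lem:decomp} applies. On the far shares, let $B=\sum_jd_j$ and $H=\alpha^{-1}\sum_jh_j\ge0$. Put $y=B\zeta$.

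\emph{Step 1: the payoff as a quadratic form.} Suppose that player $1$ uses $E'=R^\dagger R$, and put $\zeta'=R\Psi/\sqrt p$. Then $p'=p\|\zeta'\|^2$ and
\[
\chi'=p\,\Big\langle\zeta',\sum_j(M-p)_j\,\zeta'\Big\rangle
=p\alpha\,\av{\zeta',(B+B^\dagger+H)\zeta'}-p'm\av h .
\]
For $\zeta'=\zeta$, Lemma~\ref{lem:mode} gives $\chi\ge-O(p^{3/2})$, that is, $\kappa\le O(n^{-1/2})$. On the other hand, $F\le e^{-\omega}$ implies $L\ge\omega-O(\eps)$. Together with Eq.~\eqref{eq:Lkappa}, these bounds show that $|L-\omega|$ and $|\kappa|$ are $O(n^{-1/2})$.

Equations~\eqref{eq:V}--\eqref{eq:slack} therefore apply, and $w=(u-m\av h)/\alpha$ is bounded. We have $up'+\chi'=p\alpha\,Q(\zeta')$, where
\[
Q(\zeta')=w\|\zeta'\|^2+2\re\av{\zeta',B\zeta'}+\|H^{1/2}\zeta'\|^2 .
\]
For symmetric deviations with bounded $\|\zeta'\|$, the equilibrium property gives
\begin{equation}\label{eq:Q}
Q(\zeta)\le o(1),\qquad Q(\zeta)\le Q(\zeta')+o(1).
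\end{equation}

We claim that $\limsup w\le1/\sqrt2$. Pass to a subsequence on which $w\to\bar w>0$ and $r\to\bar r$. The first inequality in Eq.~\eqref{eq:Q} shows that $\|H^{1/2}\zeta\|$ is bounded and that $\bar w\le2|\av{\zeta,y}|+o(1)$. In particular, $\bar r>0$. Passing to a further subsequence, let $\|y\|^2/r\to q\in[0,1]$. Lemma~\ref{lem:mode} gives
\begin{equation}\label{eq:w1}
\bar w\le2\sqrt{\bar r\,q(1-q)} .
\end{equation}

\emph{Step 2: displacing the near shares.} Let $P=\sum_j(d-d^\dagger)_j$ act on the near shares. In the state $\Psi$, the observable $iP$ is a sum of independent, centered, uniformly bounded variables, with total variance $\|P\Psi\|^2=r+o(1)$. By Bernstein's inequality, $\|P^2\Psi\|=O(1)$, and $\Pr[|iP|>\ln^2n]$ decays faster than any power of $n$.

Let $X$ be $B$ or $H^{1/2}$. It commutes with $P$ and $E$, and its operator norm is polynomial in $n$. Also $\|X\Psi\|^2=o(p^{1/4})$, because $\|B\Psi\|^2=m\|d\|_\rho^2$ and $\|H^{1/2}\Psi\|^2=m\av h/\alpha$. Splitting the spectrum of $iP$ at $\pm\ln^2n$ gives
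\begin{equation}\label{eq:XP}
\|XP\Psi\|\le\ln^2n\,\|X\Psi\|+o(1)=o(1).
\end{equation}

Put $\xi=-\sqrt E\,P\Psi$. Then $\|\xi\|^2\le\bar r+o(1)$, and $\|B\xi\|\to0$ by Eq.~\eqref{eq:XP}. Since $\|\sum_jd_j\Psi\|\to0$, Eq.~\eqref{eq:overlap} gives $\re\av{\zeta,\xi}\ge\bar r-o(1)$. Lemma~\ref{lem:mode} now yields $\bar r\le\sqrt{(1-q)\bar r}$, that is,
\begin{equation}\label{eq:w2}
\bar r\le1-q .
\end{equation}

For fixed $s>0$, consider the symmetric deviation with $R=\sqrt E\,e^{s\sqrt pP}$. Taylor's formula gives $\zeta'=\zeta-s\xi+o(1)$ in norm. For both choices of $X$,
\[
\|X(\zeta'-\zeta)\|\le p^{-1/2}\big\|(e^{s\sqrt pP}-I)X\Psi\big\|\le s\|PX\Psi\|=o(1).
\]
Consequently,
\[
Q(\zeta')-Q(\zeta)=w\big(s^2\|\xi\|^2-2s\re\av{\zeta,\xi}\big)-2s\re\av{\xi,y}+o(1)
\le\bar r\big[\bar w(s^2-2s)+2s\sqrt q\,\big]+o(1).
\]
By Eq.~\eqref{eq:Q}, the bracket is nonnegative. Letting $s\downarrow0$ gives $\bar w\le\sqrt q$.

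\emph{Step 3: optimization.} Combining this with Eqs.~\eqref{eq:w1} and~\eqref{eq:w2},
\[
\bar w\le\min\{\sqrt q,\;2\sqrt q\,(1-q)\}\le1/\sqrt2 .
\]
For the last step, use the first entry when $q\le1/2$, and note that the second decreases for $q\ge1/2$. This proves the claim, so $u\le(1+o(1))\sqrt{\omega/(2n)}$. Equations~\eqref{eq:Lu} and~\eqref{eq:slack} give
\[
L-\omega\le(1-\omega\vartheta/2+o(1))\sqrt{\omega/(2n)} ,
\]
and the theorem follows from Eqs.~\eqref{eq:F} and~\eqref{eq:theta}.
\end{proof}

\section{Nash Equilibria for Costly Volunteering}\label{sec:costly}

For fixed $b/c$, the advantage is a correction to a constant. It becomes the leading term when volunteering is barely worthwhile. Let $\eta=1-c/b\in(0,1)$.

\begin{theorem}\label{thm:costly}
There is an absolute constant $C_0$ such that the following hold for all $n\ge2$ and all $b>c>0$.
\begin{enumerate}
\item[(a)] With the source $\ket{\psi_\gamma}$, where $\tan^2(\gamma/2)=\eta/(3m)$, some symmetric Nash equilibrium has $1-F\ge\frac14\sqrt{\eta/n}$.
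\item[(b)] With flat sources, not necessarily identical, every Nash equilibrium with $p_1=\dots=p_n$ has $1-F\le C_0(\eta+ne^{-n/8})$.
\end{enumerate}
In particular, for $\eta=e^{-n/8}$ the ratio of the two welfares is at least $e^{n/16}/(8C_0n^{3/2})$.
\end{theorem}

\begin{proof}
(a) Put $\delta=\tan(\gamma/2)$. As a trial effect, take the projector onto the span of $\sqrt\delta\ket{0^m}+\sum_j\ket{e_j}$, where $e_j$ is the string with a single $1$ in position $j$. With $\ket a=\sqrt\delta\ket0+\ket1$,
\[
p=\frac{\delta+m\delta^2}{(m+\delta)(1+\delta^2)^m},\qquad
M=\frac{\ket a\bra a+(m-1)\delta^2\ket0\bra0}{(m+\delta)(1+\delta^2)^{m-1}} .
\]
The vector $\ket a\ket a$ is orthogonal to $\ket{\psi_\gamma}$, so
\[
\Pr[x_1=x_2=1]=\frac{2(m-1)\delta^3+(m-1)^2\delta^4}{(m+\delta)^2(1+\delta^2)^{2m-1}}\le2\delta^2p .
\]
Hence $\EE\binom K2\le\lambda m\delta^2=\lambda\eta/3$, and $\lambda\ge\delta e^{-1/3}$. From $g(0)=b\eta$ and $b(\eta-k)\le g(k)\le0$ for $k\ge1$, we get
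\[
\eta k-\binom k2\le\Phi(k)/b\le\eta\,\II[k>0].
\]
The trial profile thus has expected potential at least $2b\eta\lambda/3$. The equilibrium of Lemma~\ref{lem:pot} has at least this potential, so it has $1-F\ge\frac23e^{-1/3}\delta\ge\frac14\sqrt{\eta/n}$.

(b) Write $p$ for the common probability, $\lambda=np$, and $\lambda_0=272^{-2}$. We may assume that $\min\{p,\lambda_0/n\}\ge e^{-m/8}$. Otherwise either $n$ is bounded or $1-F\le ne^{-m/8}$, and the claim holds for a suitable $C_0$.

Let each volunteer independently withdraw with a common probability, chosen so that the remaining number $\tilde K\le K$ has mean $\mu=\min\{\lambda,\lambda_0\}$. This amounts to scaling all effects by a common factor, giving effects $\tilde E_i$. Lemma~\ref{lem:flat} yields
\[
\EE\binom{\tilde K}2\ge\frac{\mu^2}{2n^2}\Big(nm-\frac{nm}2\Big)\ge\frac{\mu^2}8 .
\]
Put $t=\mu^{-1/2}$. Lemma~\ref{lem:finner}, with $X_i=I+(t-1)\tilde E_i$, gives $\EE t^{\tilde K}\le[1+(t^2-1)\mu/n]^{n/2}\le\sqrt e$. Since $\binom k2\le6\,\II[k\ge2]+10t^{k-5}$ for all $k\ge0$,
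\[
6\Pr[K\ge2]\ge\mu^2\big(1/8-17\sqrt\mu\big)\ge\mu^2/16 .
\]
Equation~\eqref{eq:obey} says that $\Pr[K\ge2]\le\eta(1-F)$. Also $1-F\le\min\{\lambda,1\}\le\mu/\lambda_0$. Together these give $1-F\le96\eta/\lambda_0^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

When a large group is linked only by independent pairwise sources, entanglement improves the symmetric equilibria of the Volunteer's Dilemma without a referee and without any restriction on strategies. The best reduction of the failure probability is $(C+o(1))/\sqrt n$. Weakly entangled qubits attain it, whereas shared randomness and maximal entanglement yield only $O(\ln^2n/n)$. The same bound shows that pairwise sources cannot match the failure-free equilibria of the EWL protocol.

Theorems~\ref{thm:flat}--\ref{thm:opt} are asymptotic, and we have not determined the smallest group that shows an advantage. They also use full permutation symmetry. We do not know whether equal volunteering probabilities would suffice there, as they do in Theorem~\ref{thm:costly}. The optimal advantage for sources that reach more than two players also remains open.

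\appendix

\section{Proof of Lemma~\ref{lem:entropy}---Bounding the Disturbance of the Sources}\label{app:entropy}

Let $\psi_j$ purify source $\{i,j\}$, and let $\pi_j$ be its state with player $i$'s share traced out. Given $x_i=1$, the joint state $\sigma$ of these remaining systems satisfies $p_i\sigma\le\bigotimes_j\pi_j$. Let $\sigma_j$ be its marginals, and let $D$ denote relative entropy. Subadditivity of entropy and operator monotonicity of the logarithm give
\[
\sum_jD(\sigma_j\|\pi_j)\le D\Big(\sigma\,\Big\|\bigotimes_j\pi_j\Big)\le\ln(1/p_i).
\]
The fidelity $f_j=\|\sqrt{\sigma_j}\sqrt{\pi_j}\|_1$ satisfies $D(\sigma_j\|\pi_j)\ge-2\ln f_j\ge2(1-f_j)$~\cite{renyi}. The vector $\sqrt{M_{ij}/p_i}\,\psi_j$ purifies $\sigma_j$. By Uhlmann's theorem~\cite{uhlmann}, some unitary $U_j$ on player $i$'s share has $\av{U_j\sqrt{M_{ij}/p_i}}=f_j$. Then $\|U_j\sqrt{M_{ij}/p_i}-I\|_\rho^2=2(1-f_j)$, which proves the bound. If the marginal is maximally mixed, then $\re\av{U\sqrt{M_{ij}}}$ is largest at $U=I$. \hfill$\square$

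\section{Proof of Lemma~\ref{lem:finner}---Contracting the Network}\label{app:finner}

Consider one source $\Omega$, with marginals $\rho_1$ and $\rho_2$. The function
\[
f(z)=\tr[\Omega\,X_z\otimes Y_z],\qquad X_z=\rho_1^zX\rho_1^{-z},\quad Y_z=\rho_2^{-z}Y\rho_2^z,
\]
is analytic and bounded on the strip $|\re z|\le1/4$. On $\re z=1/4$, the Cauchy--Schwarz inequality gives $|f(z)|\le\|X_z\|_\rho\|Y_z^\dagger\|_\rho=\|X\|_*\|Y\|_*$. On $\re z=-1/4$, it gives $|f(z)|\le\|X_z^\dagger\|_\rho\|Y_z\|_\rho$, which has the same value. By the three-lines theorem, the bilinear form $\tr[\Omega\,X\otimes Y]$ has norm at most one for $\|\cdot\|_*$.

The inner product of $\|\cdot\|_*$ on several shares is the tensor product of the one-share inner products. In orthonormal bases, the expectation of $\bigotimes_iX_i$ is therefore a contraction of tensors with Euclidean norms $\|X_i\|_*$, with a matrix of norm at most one on each edge. Absorb each matrix into one endpoint, and merge the tensors two at a time along all their shared indices. By the Cauchy--Schwarz inequality, the norm of each merged tensor is at most the product of the two norms. \hfill$\square$

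\section{Proof of Lemma~\ref{lem:expand}---Deriving the Generating Function}\label{app:expand}

For a set $S$ of $k\ge1$ players, let $\mu_S=\EE\prod_{i\in S}(x_i-p_i)$. Let $\pi_S$ be the sum, over perfect matchings of $S$, of the product of $\Cov(x_i,x_j)$ over matched pairs. Put $\mu_\emptyset=\pi_\emptyset=1$. We first show that, for a constant $C_1$,
\begin{equation}\label{eq:wick}
|\mu_S-\pi_S|\le\eps\,(C_1\sqrt k/n)^k .
\end{equation}

\emph{Decomposition.} On each share, split the operators into multiples of $I$ and operators of mean zero. This splitting is orthogonal for $\|\cdot\|_*$. It gives the Efron--Stein decomposition~\cite{efron} $E_i=\sum_NE_{i,N}$, where $E_{i,N}$ has mean zero on each share leading to a player in $N$ and is the identity on the others. We have $E_{i,\emptyset}=p_i$ and $\sum_N\|E_{i,N}\|_*^2\le p_i$.

A source contributes zero if one end carries $I$ and the other a mean-zero operator. Hence $\mu_S$ is a sum over graphs on $S$ without isolated vertices, in which player $i$ contributes $E_{i,N}$ with $N$ her neighborhood.

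Let $X_i^{(1)}$, $X_i^{(2)}$, and $X_i^{(3)}$ be the sums of $E_{i,N}$ over $N\subseteq S\setminus\{i\}$ with $|N|=1$, $|N|=2$, and $|N|\ge3$, respectively. By symmetry, $\|E_{i,N}\|_*$ depends on $N$ only through $|N|$. Since $\binom{k-1}j/\binom mj\le(k/n)^j$,
\[
\|X_i^{(a)}\|_*\le\sqrt{p_i}\,(k/n)^{a/2}\le(C_2\sqrt k/n)\,(k/n)^{(a-1)/2}
\]
for a constant $C_2$. Expand $\mu_S$ into the $3^k$ expectations of $\bigotimes_{i\in S}X_i^{(a_i)}$. The term with all $a_i=1$ is $\pi_S$. By Lemma~\ref{lem:finner}, we have $|\pi_S|\le(C_2\sqrt k/n)^k$, and every term with $\sum_i(a_i-1)\ge2$ is at most $(k/n)(C_2\sqrt k/n)^k$ in modulus.

In the remaining terms, one vertex has degree two and all others have degree one. The graph is then a path $i$--$l$--$j$ together with a perfect matching of the rest. If $W$ bounds the weight of such a path, these terms total at most $k^3W(C_2\sqrt k/n)^{k-3}$. Equation~\eqref{eq:wick} follows once we show that $W=O(\eps/n^3)$.

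\emph{The weight of a path.} Assume $p_i,p_j>0$, since otherwise the weight is zero. Let $\delta_i$ be the state of a far share of player $i$ given $x_i=1$, minus $\rho$. The weight is
\[
p_ip_j\tr[E_l\,(\delta_i\otimes\delta_j\otimes\rho^{\otimes(m-2)})].
\]
By Lemma~\ref{lem:entropy} and symmetry, some unitary $U$ makes $\xi=(U\sqrt{M_{il}/p_i}-I)\psi$ satisfy $\|\xi\|^2\le\ln(1/p_i)/m$ and $\av{\psi,\xi}=-\|\xi\|^2/2$. The operator $\delta_i$ is a partial trace of $\ket\xi\bra\psi+\ket\psi\bra\xi+\ket\xi\bra\xi$.

Put $m'=\lfloor m/2\rfloor$. On $m'$ shares, let $\Gamma_i$ be the sum of the $m'$ tensor products with $\delta_i$ in one position and $\rho$ in the others. The corresponding sum of vectors, with $\xi$ in one position and $\psi$ in the others, has squared norm at most $m'\|\xi\|^2+m'^2\|\xi\|^4/4$. Hence
\[
\|\Gamma_i\|_1\le2\big(m'\|\xi\|^2+m'^2\|\xi\|^4/4\big)^{1/2}+m'\|\xi\|^2=O(\ln(e/p_i)).
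\]
Place $\Gamma_i$ and $\Gamma_j$ on disjoint sets of shares of player $l$, with $\rho$ on the leftover share if $m$ is odd. Since $E_l$ is symmetric, its trace against this operator is $m'^2$ times the trace in the weight. So the weight is at most $p_ip_j\|\Gamma_i\|_1\|\Gamma_j\|_1/m'^2=O(\ln^2n/n^4)$ in modulus, as required.

\emph{Summation.} Writing $(1-t)^{x_i}=(1-tp)-t(x_i-p)$ gives
\[
\EE(1-t)^{K_{-1}}=\sum_{S\not\ni1}(-t)^{|S|}(1-tp)^{m-|S|}\mu_S .
\]
The powers of $1-tp$ are bounded. By Eq.~\eqref{eq:wick}, replacing $\mu_S$ by $\pi_S$ costs $O(\eps)\sum_k(C_1\sqrt k)^k/k!=O(\eps)$. What remains is
\begin{equation}\label{eq:match}
\sum_{0\le j\le m/2}\frac{m!}{(m-2j)!\,m^{2j}}\,\frac{(t^2m\chi/2)^j}{j!}\,(1-tp)^{m-2j}=G(t)+O(1/n).
\end{equation}
Here we used that the first factor is $1+O(j^2/n)$, that the last is $e^{-\lambda t}+O((j+1)/n)$, and that $m\chi=-\kappa+O(1/n)$ is bounded.

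The quantity $\EE[(x_1-p')(1-t)^{K_{-1}}]$ is given by the same expansion with $\mu_{S\cup\{1\}}$ in place of $\mu_S$. Only $\binom m{k-1}$ sets of size $k$ contain player $1$, so the replacement now costs $O(\eps/n)$. In the sum over matchings, the choice of player $1$'s partner contributes $-t\chi'=O(1/n)$. The other $m-1$ players contribute $G(t)+O(1/n)$, as in Eq.~\eqref{eq:match}. Adding $p'\,\EE(1-t)^{K_{-1}}$ completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mode}---Excluding Double Excitations}\label{app:mode}

Let $f$ be a one-share operator with $\av f=0$, and let $S=\sum_jf_j$ act on the far shares. Then
\[
SB\Psi=m\av{fd}\Psi+\sum_j(fd-\av{fd})_j\Psi+\sum_{j<l}(f_jd_l+f_ld_j)\Psi .
\]
The terms within each sum are mutually orthogonal. The two sums therefore have norms at most $\sqrt m\,\|f\|\|d\|_\rho$ and $\sqrt2\,m\|f\|_\rho\|d\|_\rho$. Apply $\sqrt{E/p}$, which commutes with $SB$, maps $\Psi$ to a unit vector, and has norm at most $p^{-1/2}$. This gives
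\begin{equation}\label{eq:Sy}
\|Sy\|\le m\|f^\dagger\|_\rho\|d\|_\rho+\sqrt{m/p}\;\|d\|_\rho\big(\|f\|+\sqrt{2m}\,\|f\|_\rho\big).
\end{equation}
For $f=d$, the right side tends to zero by Eq.~\eqref{eq:lowering}. Thus $\|By\|\to0$.

Next take the Hermitian operator $f=[d,d^\dagger]-\av{[d,d^\dagger]}$. It has $\|f\|=O(\|d\|)$ and
\[
\sqrt m\,\|f\|_\rho\le\sqrt m\,\|d\|\,(\|d\|_\rho+\|d^\dagger\|_\rho)=O(\|d\|),
\]
so the right side of Eq.~\eqref{eq:Sy} again tends to zero. Since $[B,B^\dagger]=S+r-m\|d\|_\rho^2$,
\[
\|B^\dagger y\|^2=\|By\|^2+\av{y,[B,B^\dagger]y}=(r+o(1))\|y\|^2+o(1+\|y\|).
\]
Also $\|y\|^2=\av{\zeta,B^\dagger y}\le\|B^\dagger y\|$. It follows that $y$ is bounded, that $\|y\|^2\le r+o(1)$, and that $\|B^\dagger y\|^2=r\|y\|^2+o(1)$.

Finally, put $\zeta_0=\zeta-B^\dagger y/r$. Then $\|\zeta_0\|^2=1-q+o(1)$, and $\av{\zeta-\zeta_0,\xi}=\av{y,B\xi}/r\to0$. The Cauchy--Schwarz inequality for $\av{\zeta_0,\xi}$ gives the stated bound. The last assertion is the case $\xi=y$. \hfill$\square$

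\section{Proof of Lemma~\ref{lem:trial}---Evaluating the Trial Strategies}\label{app:trial}

Let $N$ be the Hamming-weight operator on $m$ qubits. We have $[A,A^\dagger]=1-2N/m$ and $A\Pi=0$, and $\Pi$ commutes with $N$ and with permutations. Hence
\[
\Pi(A+\phi)(A^\dagger+\phi)\Pi=(1-2N/m+\phi^2)\Pi\le(1+\phi^2)I .
\]
This shows that $E_s$ is a symmetric effect. Taking $\phi=0$ also gives $A^\dagger\Pi A\le I$.

For $1\le k\le m/4$, the operator $AA^\dagger$ is positive definite on weight $k-1$, so $A$ maps weight $k$ onto weight $k-1$. The rank of $\Pi$ on weight $k$ is therefore $\binom mk-\binom m{k-1}$. By symmetry, the diagonal entries of $\Pi$ on weight $k$ all equal $1-O(k/m)$. Those of $A^\dagger\Pi A$ equal the trace of $\Pi AA^\dagger\Pi$ on weight $k-1$, divided by $\binom mk$. This is $k/m+O(k^2/m^2)$. Both estimates hold trivially for $k=0$ and for $k>m/4$. The terms $\phi\Pi A$ and $\phi A^\dagger\Pi$ have zero diagonal.

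In the state $\rho^{\otimes m}$, the weight is binomial with mean $m\nu=O(1)$. Its second moment is bounded, also when one bit is fixed. Averaging the diagonal entries gives $p_s=\nu+\phi^2+O(n^{-2})$. It also shows that both diagonal entries of the reduction are $O(1/n)$, so $\Delta_s=O(1/n)$.

Since $\rho^{\otimes m}$ is a function of $N$, only the weight-preserving part of $E_sA^\dagger$ contributes to its expectation. Thus
\[
(1-\nu)z_s=\av{E_sA^\dagger}=\frac{\phi\,\av{(1-2N/m)\Pi}}{1+\phi^2}=\phi\,(1+O(1/n)).
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:decomp}---Decomposing an Arbitrary Strategy}\label{app:decomp}

By Eq.~\eqref{eq:bessel}, $\|M-p\|_\rho=O(p)$. Hence
\[
\int_0^\infty\av{(M-\tau)_+}\,d\tau=\av{M^2}/2=O(p^2).
\]
The integral of $d\tau/\tau$ over $[p^{1/4},p^{1/8}]$ diverges as $n\to\infty$. We can therefore choose $\tau$ in this interval with
\[
\av{(M-\tau)_+}=o(p^2/\tau).
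\]
Let $M^\circ=\min\{M,\tau\}$, defined by functional calculus.

Lemma~\ref{lem:entropy} and symmetry give a unitary $U$ with $\|U\sqrt M-\sqrt p\|_\rho^2\le p\ln(1/p)/m=o(p^2/\tau)$. Since $(\sqrt M-\sqrt{M^\circ})^2\le(M-\tau)_+$, we also have $\|U\sqrt{M^\circ}-\sqrt p\|_\rho^2=o(p^2/\tau)$. Let $a$ be $U\sqrt{M^\circ}$ times a phase, chosen so that $\alpha=\av a\ge0$. Define
\[
d=a-\alpha,\qquad h=d^\dagger d+(M-\tau)_+\ge0 .
\]
Subtracting the mean minimizes the norm $\|\cdot\|_\rho$. Thus
\[
\av d=0,\qquad \|d\|_\rho^2=o(p^2/\tau),\qquad \|d\|\le2\sqrt\tau,\qquad \av h=o(p^2/\tau).
\]
These bounds give $m\av h=o(p^{3/4})$ and all conditions in Eq.~\eqref{eq:lowering} except $r=O(1)$. From $a^\dagger a=M^\circ$ we obtain $M=\alpha^2+\alpha(d+d^\dagger)+h$. Taking means gives $p=\alpha^2+\av h$. This yields the decomposition and $\alpha=(1+o(1))\sqrt p$.

It remains to bound $r$ and to prove Eq.~\eqref{eq:overlap}. We have
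\[
\alpha d^\dagger=(M^\circ-p)+\av h-\alpha d-d^\dagger d,
\]
and each of the last three terms is $o(p)$ in the norm $\|\cdot\|_\rho$. Since $\tau\ge p$, we have $\|M^\circ-p\|_\rho\le\|M-p\|_\rho=O(p)$. Therefore
\[
r=\frac mp\,\av{(M^\circ-p)^2}+o(1)=O(1).
\]
Using $\av{Md^\dagger}=\av{(M-p)d^\dagger}$, we find in the same way that
\[
p^{-1/2}\,m\av{Md^\dagger}=\frac mp\,\av{(M-p)(M^\circ-p)}+o(1).
\]
Equation~\eqref{eq:overlap} follows from $(M-p)(M^\circ-p)\ge(M^\circ-p)^2$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{meyer} D. A. Meyer, Quantum strategies, Phys. Rev. Lett. \textbf{82}, 1052 (1999).
\bibitem{ewl} J. Eisert, M. Wilkens, and M. Lewenstein, Quantum games and quantum strategies, Phys. Rev. Lett. \textbf{83}, 3077 (1999).
\bibitem{diekmann} A. Diekmann, Volunteer's dilemma, J. Conflict Resolut. \textbf{29}, 605 (1985).
\bibitem{weesie} J. Weesie and A. Franzen, Cost sharing in a volunteer's dilemma, J. Conflict Resolut. \textbf{42}, 600 (1998).
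\bibitem{koh} D. E. Koh, K. Kumar, and S. T. Goh, Quantum volunteer's dilemma, arXiv:2409.05708.
\bibitem{agreda} G. D. D\'iaz Agreda \emph{et al.}, Experimental implementation of the quantum volunteer's dilemma on NISQ hardware: Noise analysis and digital-twin validation, arXiv:2605.30676.
\bibitem{hebdon} N. D. Hebdon and D. E. Koh, Entanglement in the quantum volunteer's dilemma, arXiv:2606.08227.
\bibitem{benjamin} S. C. Benjamin and P. M. Hayden, Comment on ``Quantum games and quantum strategies,'' Phys. Rev. Lett. \textbf{87}, 069801 (2001).
\bibitem{vanenk} S. J. van Enk and R. Pike, Classical rules in quantum games, Phys. Rev. A \textbf{66}, 024306 (2002).
\bibitem{zhang} S. Zhang, Quantum strategic game theory, arXiv:1012.5141.
\bibitem{deckelbaum} A. Deckelbaum, Quantum correlated equilibria in classical complete information games, arXiv:1101.3380.
\bibitem{brunner} N. Brunner and N. Linden, Bell nonlocality and Bayesian game theory, arXiv:1210.1173.
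\bibitem{pappa} A. Pappa \emph{et al.}, Nonlocality and conflicting interest games, Phys. Rev. Lett. \textbf{114}, 020401 (2015).
\bibitem{wang} Y. X. Wang, G. Scarpa, and A. Winter, Playing Bayesian games better with separable quantum states than with any classical correlation, arXiv:2607.09477.
\bibitem{fritz} T. Fritz, Beyond Bell's theorem: Correlation scenarios, New J. Phys. \textbf{14}, 103001 (2012).
\bibitem{renou} M.-O. Renou, E. B\"aumer, S. Boreiri, N. Brunner, N. Gisin, and S. Beigi, Genuine quantum nonlocality in the triangle network, Phys. Rev. Lett. \textbf{123}, 140401 (2019).
\bibitem{renoubeigi} M.-O. Renou and S. Beigi, Network nonlocality via rigidity of token-counting and color-matching, arXiv:2202.00905.
\bibitem{don} E. Don, J. Bavaresco, P. Lipka-Bartosik, N. Gisin, N. Brunner, and A. Pozas-Kerstjens, Minimal example of quantum network Bell nonlocality, arXiv:2605.00981.
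\bibitem{bugu} S. Bugu, Payoff-free coordination reveals hidden quantum correlation structure, arXiv:2601.21139.
\bibitem{hardy} L. Hardy, Nonlocality for two particles without inequalities for almost all entangled states, Phys. Rev. Lett. \textbf{71}, 1665 (1993).
\bibitem{eberhard} P. H. Eberhard, Background level and counter efficiencies required for a loophole-free Einstein-Podolsky-Rosen experiment, Phys. Rev. A \textbf{47}, R747 (1993).
\bibitem{junge} M. Junge and C. Palazuelos, Large violation of Bell inequalities with low entanglement, Commun. Math. Phys. \textbf{306}, 695 (2011).
\bibitem{vidick} T. Vidick and S. Wehner, More nonlocality with less entanglement, Phys. Rev. A \textbf{83}, 052310 (2011).
\bibitem{stoler} D. Stoler, Photon antibunching and possible ways to observe it, Phys. Rev. Lett. \textbf{33}, 1397 (1974).
\bibitem{nash} J. Nash, Non-cooperative games, Ann. Math. \textbf{54}, 286 (1951).
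\bibitem{monderer} D. Monderer and L. S. Shapley, Potential games, Games Econ. Behav. \textbf{14}, 124 (1996).
\bibitem{emmons} S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell, For learning in symmetric teams, local optima are global Nash equilibria, in \emph{Proceedings of the 39th International Conference on Machine Learning} (2022).
\bibitem{imr} R. Impagliazzo, C. Moore, and A. Russell, An entropic proof of Chang's inequality, SIAM J. Discrete Math. \textbf{28}, 173 (2014).
\bibitem{finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. \textbf{20}, 1893 (1992).
\bibitem{qfinner} M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, Phys. Rev. Lett. \textbf{123}, 070403 (2019).
\bibitem{renyi} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, On quantum R\'enyi entropies: A new generalization and some properties, J. Math. Phys. \textbf{54}, 122203 (2013).
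\bibitem{uhlmann} A. Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, Rep. Math. Phys. \textbf{9}, 273 (1976).
\bibitem{efron} B. Efron and C. Stein, The jackknife estimate of variance, Ann. Stat. \textbf{9}, 586 (1981).
\end{thebibliography}

\end{document}
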